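# Dynamic Service Fee Pricing through Two Points: A Short Proof of the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform repeatedly charges a service fee to a discounting, strategic buyer and sees only market equilibria. Ai, Simchi-Levi and Zhu showed that the optimal expected regret over $T$ rounds is $\widetilde\Theta(\sqrt T\wedge\sigma_S^{-2})$, where $\sigma_S^2$ is the variance of the supply shocks. We give a short, self-contained proof of both halves of this theorem. The upper bound uses (i) a demand line drawn through two average equilibria, (ii) a rule that raises the fee only when four consecutive supply curves nearly coincide, and (iii) the original doubling schedule. One second-moment calculation covers every noise level, with no concentration inequality and no preliminary variance test. The lower bound is one integration by parts in a scalar parameter. When a bound on the demand intercept is known, the two arguments also remove the logarithmic gap: the rate is $(\sqrt T\wedge\sigma_S^{-2})\log(2+T\sigma_S^4)$.

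## 1 Introduction

A platform that earns a fee on each unit traded must learn demand while it collects revenue. Ai, Simchi-Levi and Zhu [1] study this problem with linear curves and a buyer who may distort her purchases to obtain lower fees later. Their main result has two halves. Without knowing $\sigma_S$ or the buyer's discount rate $\gamma<1$, the platform can achieve expected regret $\widetilde{\mathcal O}(\sqrt T\wedge\sigma_S^{-2})$ [1, Theorem 4.3]. No policy improves on this by more than logarithmic factors [1, Theorems 4.1 and 4.2].

**Example 1.1.** Suppose a delivery platform faces the same menu prices every day and never changes its fee. Its average quantity and price locate one point of the mean demand line. If menu prices move, the platform can average the expensive days and the cheap days separately. This gives two points, and hence the line. If menu prices barely move, the platform must create the expensive days itself.

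A proof along these lines has three things to control.

1. *The two points must be far enough apart.* The platform should pay for this separation only when supply does not provide it, although $\sigma_S$ is unknown.
2. *The estimate is a ratio.* Its denominator is random and may be close to zero.
3. *The buyer can move the points.* Her distortions may depend on everything she has seen.

The upper bound in [1] treats $\sigma_S=0$ and $\sigma_S>0$ separately, through fifteen lemmas and propositions and Bernstein and Hoeffding bounds. A hypothesis test then joins the two cases. The lower bound uses a Fisher information matrix, a split on $T$, and an induction over dyadic horizons. Our contributions are as follows.

- **One upper-bound argument for all noise levels.** Three short lemmas, one for each item above, give Theorem 3.1. The statistical input is the variance of an average of independent variables. Corollary 3.2 is the upper half of the theorem of [1].
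- **One lower-bound argument for all noise levels.** Theorem 4.1 needs no matrices, induction or split on $T$. It implies both lower bounds of [1].
- **The exact order.** The two bounds agree up to constants on bounded parameter sets (Corollary 4.2).

Theorem 4.3 of [1] asserts that a suitable policy exists, and we prove it with a new policy. We bypass their intermediate high-probability bounds for the `AaI` algorithm and make no claim about that algorithm.

### 1.1 Related Work

The closest works are [1] and its extension to demand features [2], which retains martingale concentration and the hypothesis test. We know of no other proof of the theorem. We draw on grouping and instrumental-variable estimators [4, 12, 14], pricing with strategic buyers [3, 9, 10], and demand learning [5, 6, 7, 11, 13]. Appendix A identifies the source of each borrowed idea. No result from these papers is assumed in our proofs.

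**Notations.** We write $\wedge$ and $\vee$ for minimum and maximum, $z_+=z\vee0$, and $\|Z\|=(\mathbb EZ^2)^{1/2}$. The symbol $\lesssim$ hides only absolute constants. Throughout,
$$
w=\sigma_S\vee T^{-1/4},\qquad \rho=w^{-2}=\sqrt T\wedge\sigma_S^{-2},\qquad L=\log(2+T\sigma_S^4),\qquad \Gamma=\frac1{1-\gamma}.
$$

## 2 Model and Assumptions

The model is that of [1].

**Assumption 2.1.** Supply and demand in round $t$ are
$$
P_{St}(Q)=\alpha_0+\alpha_1Q+\epsilon_{St},\qquad P_{Dt}(Q)=\beta_0+\beta_1Q+\epsilon_{Dt},
$$
with $\beta_0>\alpha_0\ge0$ and $\alpha_1\ge0>\beta_1$. All shocks are independent, with $\epsilon_{St}\sim\mathcal N(0,\sigma_S^2)$ and $\epsilon_{Dt}\sim\mathcal N(0,\sigma_D^2)$.

**Information structure.** The platform sees the supply curve, with intercept $c_t=\alpha_0+\epsilon_{St}$, and sets a fee $a_t\ge0$. The buyer then learns $\epsilon_{Dt}$ and acts according to a demand curve of her choice. The platform observes the resulting quantity $Q_t$ and price $P_t=P_{St}(Q_t)+a_t$.

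Define her distortion as $\eta_t=P_t-P_{Dt}(Q_t)$, which is zero when she is truthful. Put
$$
b=\alpha_1-\beta_1>0,\qquad x_t=c_t+a_t,\qquad V_t=\beta_0-x_t+\epsilon_{Dt}.
$$
These definitions give
$$
P_t=\beta_0+\beta_1Q_t+\epsilon_{Dt}+\eta_t,\qquad bQ_t=V_t+\eta_t. \tag{1}
$$

**Utility-maximizing buyer.** The buyer's surplus is
$$
\mathrm{Sur}_t=\int_0^{Q_t}\big(P_{Dt}(q)-P_{St}(q)-a_t\big)\,dq=\frac{V_t^2-\eta_t^2}{2b}. \tag{2}
$$

**Assumption 2.2.** The buyer knows the platform's policy. In each round $s$ she maximizes the conditional expectation of $\sum_{t=s}^T\gamma^{t-s}\mathrm{Sur}_t$, where $\gamma\in[0,1)$.

**Performance metric.** Against a truthful buyer, fee $a$ earns $a(\beta_0-c_t-a)/b$ in expectation. The best nonnegative fee is $a_t^*=\frac12(\beta_0-c_t)_+$. Regret is the total revenue of this benchmark minus $\sum_ta_tQ_t$. Expanding with (1),
$$
b\,\mathbb E\,\mathrm{Regret}(T)=\sum_{t=1}^T\mathbb E[\ell_t-a_t\eta_t],\qquad \ell_t=(a_t-a_t^*)^2+a_t(c_t-\beta_0)_+. \tag{3}
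$$

**Remarks on the model.**

1. As in [1], quantities are not truncated at zero. That paper also assumes bounded equilibrium prices and quantities, and its constants depend on those bounds. We do not need this assumption.
2. Our upper-bound constants are uniform over $\sigma_S$ in any bounded interval. Some such restriction is necessary, since the first round alone has constant worst-case regret however large $\sigma_S$ is.

## 3 Regret Upper Bounds: A Line through Two Points

The best fee depends on demand only through $\beta_0$, so the policy maintains a single estimate $\theta_m$ of $\beta_0$. It is deterministic and does not use $T$, $\gamma$, $\sigma_S$, $\sigma_D$ or $\alpha_0$.

---

**Algorithm 1** `HiLo` Algorithm.

**Input:** a cap $B>0$. Set $\theta_0=0$.

**For** episode $m=0,1,2,\dots$, with $n=2^m$ and $h=n^{-1/4}$:

1. Play $n$ blocks of four rounds, charging
$$a_t=\tfrac12(\theta_m-c_t)_++\xi_t.$$
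Here $\xi_t=2h$ if $t$ ends a block whose four supply intercepts have range at most $h$. Otherwise $\xi_t=0$.
2. In each block, mark the round with the largest $x_t$ by $+$ and the round with the smallest by $-$. Break ties by taking the earliest round.
3. Let $(Q^\pm,P^\pm)$ be the average equilibrium over the $n$ rounds marked $\pm$. Let $\theta_{m+1}$ be the projection onto $[0,B]$ of
$$\frac{Q^-P^+-Q^+P^-}{Q^--Q^+},$$
the intercept of the line through these two points. If $Q^-=Q^+$, set $\theta_{m+1}=0$.

---

Let $w_m=\sigma_S\vee2^{-m/4}$. Step 1 keeps the two points at distance at least of order $w_m$ on average. Each point has sampling error of order $n^{-1/2}$, so the intercept has error of order $1/(w_m\sqrt n)$. Revenue loss is quadratic in this error, so the next episode loses order $w_m^{-2}$. The raises $\xi_t$ cost no more, because they become rare once $\sigma_S$ exceeds $h$. Appendix B proves these statements and accounts for the buyer.

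Set $K=\max\{1,B,\beta_0,\sigma_S,\sigma_D\}$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, if $B\ge\beta_0$, then for all $T\ge1$, $\sigma_S\ge0$ and $\gamma\in[0,1)$, Algorithm 1 satisfies*
$$
\mathbb E\,\mathrm{Regret}(T)\lesssim\frac{K^4}{b}\left(\rho+\frac{\sqrt\rho}{1-\gamma}\right)L.
$$

For fixed $K$ and $b$, this is $\mathcal O(\sqrt T+\Gamma^2)$ when $\sigma_S=0$ and $\mathcal O(\Gamma\sigma_S^{-2}\log T)$ when $\sigma_S>0$. The dependence on $\gamma$ is therefore no worse than in [1]. Prior knowledge of a bound on $\beta_0$ can be removed at a logarithmic cost.

**Corollary 3.2** (Theorem 4.3 of [1]). *Under Assumptions 2.1 and 2.2, Algorithm 1 with $B=\log(1+T)$, whose only input is $T$, has expected regret $\widetilde{\mathcal O}(\sqrt T\wedge\sigma_S^{-2})$ for every $\gamma\in[0,1)$.*

## 4 Regret Lower Bounds: Phase Transition

As in [1], the lower bound uses a myopic buyer. Consider the markets indexed by $b\in[1,2]$ with
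$$
\alpha_0=0,\quad \alpha_1=\tfrac12,\quad \beta_0=1+b,\quad \beta_1=\tfrac12-b,\quad \sigma_D=b,\quad \gamma=0. \tag{4}
$$
In all of them, $x_t=1$ produces the same distribution of observations. The platform learns $b$ only by moving $x_t$ away from $1$, either through supply shocks or through its own fees.

**Theorem 4.1.** *For every $T\ge1$, every $\sigma_S\ge0$ and every policy, which may be randomized and may know $T$ and $\sigma_S$, some market in (4) has*
$$
\mathbb E\,\mathrm{Regret}(T)\ge\frac{\rho L}{2564}.
$$

The proof is in Appendix C. To compare with [1], note that $\rho L\ge\sqrt T\log2$ when $T\sigma_S^4\le1$. This includes $\sigma_S=0$ and gives [1, Theorem 4.1]. When $T\sigma_S^4>1$, we have $\rho=\sigma_S^{-2}$, $L>1$ and
$$
\log T=\log(T\sigma_S^4)+4\log(1/\sigma_S)\le4L\big(1+\log_+(1/\sigma_S)\big),
$$
where $\log_+z=(\log z)_+$. Hence in all cases
$$
\rho L\gtrsim\sqrt T\wedge\frac{\log T}{\sigma_S^2(1+\log_+(1/\sigma_S))},
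$$
which gives [1, Theorem 4.2]. Combining Theorem 4.1 with Theorem 3.1 for $B=3$ gives the exact order.

**Corollary 4.2.** *Fix $\bar\sigma<\infty$ and $\bar\gamma\in[0,1)$. Over markets with $\beta_0\le3$, $\sigma_D\le2$, $b\ge1$ and $\gamma\le\bar\gamma$, the minimax expected regret is*
$$
\Theta\Big(\big(\sqrt T\wedge\sigma_S^{-2}\big)\log(2+T\sigma_S^4)\Big),
$$
*uniformly in $T\ge1$ and $\sigma_S\in[0,\bar\sigma]$. One policy attains it for all such $T$ and $\sigma_S$.*

## 5 Conclusion

Both sides of the phase transition come from the scale $w=\sigma_S\vee T^{-1/4}$. In the upper bound it is the separation of the two points that determine the demand line. In the lower bound it sets the width of the prior. Working at this scale removes the need to treat the two regimes separately. We have not determined the optimal dependence on $\gamma$, which [1] leaves open, and we do not treat the feature-based model of [2].

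## A Literature Review

**Instruments and Grouping.** Fitting a line through two group means is Wald's method [14], and Bartlett [4] studied a version that discards the middle observations. Price shocks serve as instruments in [12], and the fee does so in [1, 2]. Our marks $\pm$ are a coarse instrument of the same kind. Projecting an estimate onto a known range is standard; see [11].

**Pricing with Strategic Buyers.** Reacting slowly to a discounting buyer is the approach of [3, 9], developed into a general reduction in [10]. We take the doubling schedule from [1]. Lemma B.2 is the argument of [1, Lemma E.10 and Proposition E.11], carried out in mean square so that bounded quantities are unnecessary. We claim no new idea in that step.

**Demand Learning.** Enforcing price dispersion at scale $t^{-1/4}$ only when it is lacking goes back to [7, 11]. Exogenous variation replaces exploration in [13], and a related phase transition appears in [6]. Lower bounds built on an uninformative price appear in [5]. Our integration by parts is the usual proof of the van Trees inequality [8], which is applied to pricing in [11, 1]. Scaling $\sigma_D$ with $b$, so that the variance of $Q_t$ reveals nothing, is an idea of [1].

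What we add is the four-round rule, the second-moment analysis it permits, and the use of a scalar prior of width $w\wedge1$ to solve the lower-bound recursion in one step.

## B Omitted Proof in Section 3

Let $I_m$ be the set of rounds of episode $m$ up to time $T$, and let $\mathcal H_m$ be the full history before that episode. Within episode $m$ we write $n=2^m$ and $h=n^{-1/4}$, so that $w_m=\sigma_S\vee h\le K$. Since $0\le\theta_m\le B$ and $0\le\xi_t\le2$, whatever the buyer does,
$$
a_t+|x_t|\lesssim K+|\epsilon_{St}|,\qquad\text{and hence}\qquad\|a_t\|+\|V_t\|\lesssim K. \tag{5}
$$

### B.1 Useful Facts for Proving Theorem 3.1

**Lemma B.1** (Separation and its cost). *Given $\mathcal H_m$, the expected range of $x_t$ over a complete block of episode $m$ is at least $w_m/2$. Moreover,*
$$
\sum_{t\in I_m}\mathbb E\ell_t\le4n\|\theta_m-\beta_0\|^2+10w_m^{-2}.
$$

*Proof.* Let $r$ be the range of the block's supply intercepts. The map $c\mapsto c+\frac12(\theta_m-c)_+$ has slopes $\frac12$ and $1$, so the values $x_t-\xi_t$ have range in $[r/2,r]$. If $r>h$, nothing is added. If $r\le h$, the last $x_t$ exceeds the first by at least $2h-r\ge h$. Either way, the range of $x_t$ is at least $(r\vee h)/2$. The first claim follows from $\mathbb Er\ge\mathbb E|c_1-c_2|=2\sigma_S/\sqrt\pi\ge\sigma_S$.

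For the second claim, observe that
$$
|a_t-a_t^*|\le\tfrac12|\theta_m-\beta_0|+\xi_t,\qquad(\theta_m-c_t)_+(c_t-\beta_0)_+\le(\theta_m-\beta_0)^2,\qquad(c_t-\beta_0)_+\le|\epsilon_{St}|.
$$
Substituting in (3) gives
$$
\ell_t\le(\theta_m-\beta_0)^2+2\xi_t^2+\xi_t|\epsilon_{St}|.
$$
Let $t$ end a block and condition on $c_t$. By the bound on the Gaussian density, each of the other three intercepts lies within $h$ of $c_t$ with probability at most $1\wedge(h/\sigma_S)=h/w_m$. These events are conditionally independent, so
$$
\mathbb E\big[2\xi_t^2+\xi_t|\epsilon_{St}|\big]\le(h/w_m)^3(8h^2+2h\sigma_S)\le10h^4w_m^{-2}.
$$
There are at most $n=h^{-4}$ such rounds. $\square$

**Lemma B.2** (Distortion). *In every episode, $\sum_{t\in I_m}\|\eta_t\|\lesssim K\Gamma$.*

*Proof.* If $\gamma=0$, then $\eta_t=0$ by (2). Otherwise let $I_m=\{s,\dots,u\}$. The buyer could be truthful from round $s$ onward. This would leave $V_s,\dots,V_u$ unchanged, because fees within an episode ignore purchases within it. It would also give her nonnegative surplus after round $u$. By (2) and her optimality,
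$$
\sum_{t=s}^T\gamma^{t-u}\,\mathbb E[V_t^2-\eta_t^2]\ge\sum_{t=s}^u\gamma^{t-u}\,\mathbb EV_t^2.
$$
Rearranging and using (5),
$$
\sum_{t=s}^u\gamma^{t-u}\|\eta_t\|^2\le\sum_{t=u+1}^T\gamma^{t-u}\|V_t\|^2\lesssim K^2\Gamma.
$$
Now apply Cauchy–Schwarz with $\sum_{t=s}^u\gamma^{u-t}\le\Gamma$. $\square$

**Lemma B.3** (Estimation). *If $B\ge\beta_0$ and episode $m$ is complete, then*
$$
\|\theta_{m+1}-\beta_0\|\lesssim\frac{K^2}{w_m}\left(\frac1{\sqrt n}+\frac\Gamma n\right).
$$

*Proof.* Let $X^\pm$ and $e^\pm$ be the averages of $x_t$ and of $\epsilon_{Dt}+\eta_t$ over the rounds marked $\pm$. Averaging (1),
$$
P^\pm=\beta_0+\beta_1Q^\pm+e^\pm,\qquad bQ^\pm=\beta_0-X^\pm+e^\pm.
$$
Put $\mu^\pm=\mathbb E[X^\pm\mid\mathcal H_m]$. Then $\mu^+-\mu^-\ge w_m/2$ by Lemma B.1, and $|\mu^\pm|\lesssim K$ by (5). Define
$$
\delta=|X^+-\mu^+|+|X^--\mu^-|+|e^+|+|e^-|.
$$
If $\delta\le w_m/4$, then $b(Q^--Q^+)\ge w_m/4$ and $b|Q^\pm|\lesssim K$. Projection onto $[0,B]$ cannot increase the distance to $\beta_0$, so
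$$
|\theta_{m+1}-\beta_0|\le\frac{|Q^-e^+-Q^+e^-|}{Q^--Q^+}\lesssim\frac{K\delta}{w_m}.
$$
If $\delta>w_m/4$, then $|\theta_{m+1}-\beta_0|\le B\le4K\delta/w_m$. Thus $|\theta_{m+1}-\beta_0|\lesssim K\delta/w_m$ on every outcome.

It remains to bound $\|\delta\|$, which has three sources.

- Given $\mathcal H_m$, each of $X^\pm$ averages $n$ independent block maxima or minima. Their second moments are $\lesssim K^2$ by (5), so $\|X^\pm-\mu^\pm\|\lesssim K/\sqrt n$.
- The marks depend only on $\theta_m$ and the episode's supply shocks, so they are independent of its demand shocks. Each marked average of $\epsilon_{Dt}$ therefore has norm $\sigma_D/\sqrt n$.
- Each marked average of $\eta_t$ is at most $n^{-1}\sum_{t\in I_m}|\eta_t|$ in absolute value. By Lemma B.2 its norm is $\lesssim K\Gamma/n$.

Hence $\|\delta\|\lesssim K(n^{-1/2}+\Gamma/n)$. $\square$

### B.2 Proof of Theorem 3.1

*Proof.* Combine Lemma B.3 with $|\theta_{m+1}-\beta_0|\le K$, and bound a minimum by a geometric mean:
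$$
n\|\theta_{m+1}-\beta_0\|^2\lesssim K^4\left(\frac1{w_m^2}+\min\Big\{n,\frac{\Gamma^2}{nw_m^2}\Big\}\right)\le K^4\left(\frac1{w_m^2}+\frac\Gamma{w_m}\right).
$$
Up to a factor of $8$, the left side is the first term of Lemma B.1 for episode $m+1$. For episode $0$ that term is at most $4K^2\le4K^4w_0^{-2}$. Also, by (5) and Lemma B.2,
$$
\sum_{t\in I_m}\mathbb E|a_t\eta_t|\le\sum_{t\in I_m}\|a_t\|\,\|\eta_t\|\lesssim K^2\Gamma\le\frac{K^3\Gamma}{w_m}.
$$
Every episode that starts by time $T$ has $2^m\le T$. So (3) and Lemma B.1 give
$$
b\,\mathbb E\,\mathrm{Regret}(T)\lesssim K^4\sum_{m:\,2^m\le T}\big(w_m^{-2}+\Gamma w_m^{-1}\big).
$$
Fix $p\in\{1,2\}$. Each term $w_m^{-p}$ here is at most $w^{-p}$. The terms with $2^{-m/4}>\sigma_S$ form a geometric progression and sum to $\lesssim w^{-p}$. The others have $\sigma_S^{-4}\le2^m\le T$, so there are $\lesssim L$ of them. Hence $\sum_mw_m^{-p}\lesssim w^{-p}L$, which proves the theorem. $\square$

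### B.3 Proof of Corollary 3.2

*Proof.* Let $K_0=\max\{1,\beta_0,\sigma_S,\sigma_D\}$. Since $w\le K_0$, we have $\sqrt\rho\le K_0\rho$ and $1\le K_0^2\rho$.

If $\log(1+T)\ge\beta_0$, apply Theorem 3.1 with $K\le K_0+\log(1+T)$. Otherwise $T<\exp(\beta_0)$ and $K=K_0$. By (3), (5) and Lemma B.2, each round then costs $\lesssim K_0^2\Gamma/b$. The total is $\lesssim\exp(\beta_0)K_0^4\Gamma\rho/b$. $\square$

## C Omitted Proof in Section 4

### C.1 Proof of Theorem 4.1

*Proof.* Let $v=w\wedge1$, and draw the parameter $b$ of (4) from the density
$$
\lambda(b)=\frac2v\sin^2\frac{\pi(b-1)}v\quad\text{on }[1,1+v],\qquad\text{for which}\quad\int\frac{(\lambda')^2}\lambda=\frac{4\pi^2}{v^2}.
$$
All expectations below include this draw. Put $r_t=\mathbb E(a_t-a_t^*)^2$ and $R=\sum_{t\le T}r_t$. The buyer is truthful and $b\le2$, so by (3) the expected regret is at least $R/2$. We may assume $R<\infty$.

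*The score.* By (1),
$$
Q_t=1+\frac{1-x_t}b+Z_t,
$$
where the $Z_t=\epsilon_{Dt}/b$ are standard normals, independent of each other and of $b$. The price $P_t=x_t+Q_t/2$ adds no information. Condition on all supply shocks and on the policy's random seed. Then $a_s$ and $x_s$ are functions of $Q_1,\dots,Q_{s-1}$ alone. With $\varphi$ the standard normal density, $(b,Q_1,\dots,Q_{t-1})$ has density
$$
p_t=\lambda(b)\prod_{s<t}\varphi\Big(Q_s-1-\frac{1-x_s}b\Big),
$$
and its score is
$$
S_t=\partial_b\log p_t=\frac{\lambda'(b)}{\lambda(b)}+\sum_{s<t}\frac{(x_s-1)Z_s}{b^2}.
$$
The number $c_s+a_s^*-1=\max\{c_s-1,\ (c_s+b-1)/2\}$ has absolute value at most $|c_s|+v$. Therefore
$$
\mathbb E(x_s-1)^2\le3(r_s+\sigma_S^2+v^2)\le3r_s+6w^2.
$$
The terms of $S_t$ are orthogonal, since $Z_s$ is centered and independent of $b$, $x_s$ and the earlier terms. As $b\ge1$,
$$
\mathbb ES_t^2\le\frac{4\pi^2}{v^2}+3R+6(t-1)w^2\le40\big(v^{-2}+R+(t-1)w^2\big).
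$$

*Integration by parts.* For fixed observations, $a_t$ does not depend on $b$, while $a_t^*=\frac12(1+b-c_t)_+$ is Lipschitz in $b$. The density $p_t$ vanishes at both ends of $[1,1+v]$. Integrating by parts in $b$ and then averaging over everything else,
$$
\mathbb E[(a_t-a_t^*)S_t]=\mathbb E[\partial_ba_t^*]=\tfrac12\mathbb P(c_t<1+b)\ge\tfrac14.
$$
Fubini's theorem applies because both factors on the left are square integrable. By Cauchy–Schwarz,
$$
r_t\ge\frac1{640\,\big(v^{-2}+R+(t-1)w^2\big)}.
$$

*Summation.* Sum over $t$ and compare with an integral. Using $\log(1+Rv^2)\le Rw^2$,
$$
640\,Rw^2\ge\log\Big(1+\frac{Tw^2v^2}{1+Rv^2}\Big)\ge\log(1+Tw^2v^2)-Rw^2.
$$
Since $Tv^4\ge1$ and $w\ge v$, we have $(1+Tw^2v^2)^2\ge2+Tw^4\ge2+T\sigma_S^4$. Hence $641\,Rw^2\ge L/2$.

The regret averaged over $\lambda$ is therefore at least $R/2\ge\rho L/2564$, and some $b\in[1,2]$ attains at least this value. $\square$
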